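# Information contraction in noisy channels from a first-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for computation with noisy components depend on how much information a noisy channel must destroy. Zhou, Zhuang, Mattina and Whatmough proved that a finite channel contracts mutual information by a factor of at most $1-\beta$, where $\beta$ is the smallest squared Bhattacharyya coefficient between two rows of its transition matrix. We give a short, self-contained proof of this strong data processing inequality at full strength. Shifting a reference distribution toward the letter that it underweights most lowers the input divergence, and lowers the output divergence at most $1-\beta$ times as fast. Hence there is no worst counterexample, and by compactness there is none at all. The argument needs only a first derivative and one use of the Cauchy–Schwarz inequality. It involves no Hessian, no $\chi^2$-divergence and no reduction to binary inputs.

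## I. Introduction

A network of unreliable neurons or gates loses information about its input at every layer. The study of reliable computation with such components goes back to von Neumann [1]. Pippenger [2] and Evans and Schulman [3] obtained impossibility results by quantifying the loss. Their tool is a strong data processing inequality (SDPI): a bound $I(X;Z)\le\eta\, I(X;Y)$ for Markov chains $X\to Y\to Z$, in which $\eta$ depends only on the channel $Y\to Z$.

The sharp constant for the binary symmetric channel appears in the work of Ahlswede and Gács [4] and in [3]. Channels with two input letters were treated by Evans [5] and by Polyanskiy and Wu [6, Theorem 21]. Zhou, Zhuang, Mattina and Whatmough [7, Theorem 1] proved a bound for all finite channels and applied it to noisy neural networks. They compare the Hessians of the input and output entropies by means of a sum-of-squares identity. Ordentlich and Polyanskiy [8] reached the same bound by reducing to two input letters and invoking [6], which in turn passes to the $\chi^2$-divergence. Both routes therefore convert the problem into an inequality between quadratic forms.

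In this paper, we prove the theorem of [7] without that conversion. We fix the first argument of the divergence, minimize over the second, and test the minimizer in a single direction. The theorem is not new; the contribution is its proof.

Section II fixes notation. Section III gives the proof and compares it with the earlier ones. Section IV recovers the information decay bound of [7] for noisy neural networks, and Section V concludes.

## II. Definitions and notations

Probability distributions are row vectors, and $e_k$ is the point mass at the letter $k$. Logarithms are natural.

**Definition 1.** An *$n$-input, $m$-output noisy channel*, with $n\ge 2$, is given by an $n\times m$ matrix $\mathbf A=(a_{i,j})$ whose rows are probability vectors. It sends the input distribution $p$ to the output distribution $p\mathbf A$. We write

$$
\beta=\min_{k\ne\ell}\Bigg(\sum_{j=1}^m\sqrt{a_{k,j}a_{\ell,j}}\Bigg)^2 .
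$$

Since $\sqrt{ab}\le(a+b)/2$, we have $0\le\beta\le1$.

The divergence of $p$ from $q$ is

$$
D(p\|q)=\sum_{i:\,p_i>0}p_i\log\frac{p_i}{q_i}.
$$

For fixed $p$, it is a continuous function of $q$ with values in $(-\infty,+\infty]$. It is finite exactly when $q_i=0$ implies $p_i=0$.

Let $X\to Y\to Z$ be a Markov chain in which $Y\to Z$ has matrix $\mathbf A$. The definition of mutual information then reads

$$
\begin{aligned}
I(X;Y)&=\sum_x p_X(x)\,D(p_{Y|X=x}\,\|\,p_Y),\\
I(X;Z)&=\sum_x p_X(x)\,D(p_{Y|X=x}\mathbf A\,\|\,p_Y\mathbf A).
\end{aligned}
\tag{1}
$$

## III. The Strong Data Processing Inequality for $n$-input $m$-output noisy channels

**Theorem 1 (SDPI, [7]).** *Let $X\to Y\to Z$ be a Markov chain of categorical random variables, and let $\mathbf A$ be the matrix of the channel $Y\to Z$. Then*

$$
I(X;Z)\le(1-\beta)\,I(X;Y).
\tag{2}
$$

The proof rests on the following lemma, which compares how fast the input and output divergences fall in one particular direction.

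**Lemma 1.** *Suppose that all entries of $\mathbf A$ are positive, that $p\ne q$, and that $D(p\|q)<\infty$. Let $r=p_k/q_k$ be the largest of the ratios $p_i/q_i$ with $q_i>0$, and put $q(t)=(1-t)q+te_k$ for $0\le t<1$. Then $r>1$, and at $t=0$,*

$$
\frac{d}{dt}D(p\|q(t))=1-r,
\qquad
\frac{d}{dt}D(p\mathbf A\|q(t)\mathbf A)\ge(1-\beta)(1-r).
$$

*Proof.* By the choice of $r$, the vector $w=rq-p$ has non-negative entries. They sum to $r-1$, and $w_k=0$. If $r$ were $1$, we would have $w=0$ and $p=q$. So $r>1$.

The first derivative is $-\sum_{i:\,q_i>0}p_i(e_k-q)_i/q_i=1-r$. Put $v=q\mathbf A$, so that $p\mathbf A=rv-w\mathbf A$. The same differentiation at the output gives

$$
1-\sum_j a_{k,j}\frac{(p\mathbf A)_j}{v_j}
=1-r+\sum_{\ell\ne k}w_\ell\sum_j\frac{a_{k,j}a_{\ell,j}}{v_j}.
\tag{3}
$$

Since $\sum_jv_j=1$, the Cauchy–Schwarz inequality yields

$$
\sum_j\frac{a_{k,j}a_{\ell,j}}{v_j}\ge\Bigg(\sum_j\sqrt{a_{k,j}a_{\ell,j}}\Bigg)^2\ge\beta .
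\tag{4}
$$

Hence (3) is at least $1-r+\beta(r-1)=(1-\beta)(1-r)$. ∎

*Proof of Theorem 1.* With the law of $(X,Y)$ fixed, both sides of (2) are continuous in $\mathbf A$, because entropy is continuous. So we may assume that all entries of $\mathbf A$ are positive.

Fix $\lambda>1-\beta$ and a distribution $p$, and consider

$$
F(q)=\lambda D(p\|q)-D(p\mathbf A\|q\mathbf A).
$$

The subtracted term is finite and continuous on the whole simplex, and $\lambda>0$. Thus $F$ attains its minimum at some $q$, and $D(p\|q)<\infty$ because $F(q)\le F(p)=0$. If $q\neq p$, Lemma 1 gives

$$
\frac{d}{dt}F(q(t))\Big|_{t=0}\le\big(\lambda-(1-\beta)\big)(1-r)<0,
$$

which contradicts minimality. So the minimum is $F(p)=0$. In other words,

$$
D(p\mathbf A\|q\mathbf A)\le\lambda D(p\|q)\qquad\text{for all }p,q.
$$

By (1), $I(X;Z)\le\lambda I(X;Y)$. Letting $\lambda\downarrow1-\beta$ gives (2). ∎

The proof also covers an arbitrary random variable $X$. The sums in (1) become expectations, and continuity in $\mathbf A$ persists because entropy is uniformly continuous on the simplex.

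As a check, take the binary symmetric channel with flip probability $0<\xi<1$, and let $q$ be uniform. Every member of (4) then equals $4\xi-4\xi^2$. So Lemma 1 holds with equality, and $1-\beta=(1-2\xi)^2$ is the sharp constant of [3], [4].

We now compare this argument with the earlier ones. The Cauchy–Schwarz step (4) is taken from [7]. There it is reached through a lemma relating Jensen gaps to Hessians, the computation of two Hessian matrices, and an identity with one square for each pair of input letters, all within an induction on $n$. Here the choice of the largest ratio makes each coefficient $w_\ell$ in (3) non-negative. Thus (4) applies term by term, and there is no quadratic form whose sign has to be determined.

The shortest earlier proof known to us is that of [8, Eq. (2)]. Written out in full, it has three parts:

1. The contraction coefficient is determined by inputs supported on two letters. This uses the joint convexity of divergence and the extreme points of a hyperplane section of the simplex [8, Theorem 1].
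2. The contraction coefficients for $D$ and for $\chi^2$ coincide [4], [6, Theorem 3].
3. The $\chi^2$ coefficient of a two-input channel is computed, and then bounded in terms of the Hellinger distance [6, Theorem 21].

The first two parts are theorems of independent interest, but the proof above neither uses nor reproves them. The third is replaced by (3) and (4), which handle every $n$ at once. We do not use convexity, the ordinary data processing inequality, or even $D\ge0$.

First-order conditions at an extremizer are an established tool for entropy inequalities; see Bobkov and Tetali [9, Section 6] and Raginsky [10, Section 3.8]. The closest argument that we know is due to Caputo, Münch and Salez [11], who derive entropy contraction from curvature assumptions. They also pass to positive matrices and perturb an extremizer toward a point mass. However, they maximize a ratio of divergences over the *first* argument. Their optimality condition therefore contains logarithms, and the limit $p\to q$ needs a separate second-order analysis. Varying the *second* argument makes the derivative (3) linear in $p$, and using a difference in place of a ratio removes the singularity at $p=q$.

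## IV. Application to noisy neural networks

For completeness, we recall how Theorem 1 gives the network bound of [7]. A *$\xi$-noisy neuron* computes a bit by a threshold function and then flips it with probability $\xi$, independently of everything else. A feed-forward network is *simply layered* if each layer reads only the preceding one, with the input as layer $0$.

**Proposition 1 (Independent neuron noise, [7]; see also [6, Corollary 6]).** *Let $X\to Y\to Z$, where $Y$ and $Z$ are the outputs of a layer of $N$ $\xi$-noisy neurons before and after the flips. Then*

$$
I(X;Z)\le\big[1-(4\xi-4\xi^2)^N\big]\,I(X;Y).
$$

*Proof.* The sum in Definition 1 factors over the neurons. A position where the two input strings agree contributes $1$, and a position where they differ contributes $2\sqrt{\xi(1-\xi)}\le1$. So $\beta=(4\xi-4\xi^2)^N$, and Theorem 1 applies. ∎

**Theorem 2 (Information decay, [7]).** *Consider a simply layered network of $\xi$-noisy neurons with layer widths $n_1,\dots,n_L$ and output $Y_L$. For any subset $X$ of its input bits,*

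$$
I(X;Y_L)\le H(X)\prod_{\ell=1}^L\big[1-(4\xi-4\xi^2)^{n_\ell}\big],
$$

*where $H$ is the Shannon entropy.*

*Proof.* Let $Y_0$ be the input and $Y_\ell$ the output of layer $\ell$. Before the flips, the output of layer $\ell$ is a function of $Y_{\ell-1}$. Proposition 1 and the data processing inequality therefore give

$$
I(X;Y_\ell)\le\big[1-(4\xi-4\xi^2)^{n_\ell}\big]\,I(X;Y_{\ell-1}).
$$

Iterate this, and use $I(X;Y_0)=H(X)$. ∎

## V. Conclusion

The SDPI of Zhou, Zhuang, Mattina and Whatmough follows, with the same constant and for every finite channel, from one directional derivative at a minimizing reference distribution. The constant $\beta$ enters only through (4). For a structured channel, any better lower bound on the left side of (4), uniform over $q$ and $k\ne\ell$, can be substituted directly. Whether this gives useful improvements for correlated neuron noise is a question for future work.

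## References

[1] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, Princeton University Press, 1956, pp. 43–98.

[2] N. Pippenger, "Reliable computation by formulas in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 34, pp. 194–197, 1988.

[3] W. S. Evans and L. J. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, vol. 45, pp. 2367–2373, 1999.

[4] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, pp. 925–939, 1976.

[5] W. S. Evans, *Information Theory and Noisy Computation*, Ph.D. thesis, University of California, Berkeley, 1994.

[6] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017, pp. 211–249. arXiv:1508.06025.

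[7] C. Zhou, Q. Zhuang, M. Mattina and P. N. Whatmough, "Information contraction in noisy binary neural networks and its implications," arXiv:2101.11750, 2021.

[8] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," arXiv:2010.01987, 2020.

[9] S. G. Bobkov and P. Tetali, "Modified logarithmic Sobolev inequalities in discrete settings," *J. Theoret. Probab.*, vol. 19, pp. 289–336, 2006.

[10] M. Raginsky, "Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels," arXiv:1411.3575, 2014.

[11] P. Caputo, F. Münch and J. Salez, "Entropy and curvature: beyond the Peres-Tetali conjecture," arXiv:2401.17148, 2024.
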